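# Tight Data-Dependent Bounds for Monotone Submodular Maximization with $d$ Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one knapsack constraint, Tang et al. showed that the modified greedy algorithm gains a few percent by continuing after an element fails to fit. They also attached to it an upper bound on the optimum, computed from marginal gains. We ask what these two ideas are worth under $d$ budgets. First, we prove that for every $d\ge2$ the algorithm certifies a factor of exactly $1/(d+2)$, whereas stopping at the first violation achieves at most $1/(2d)$. Among nearly linear-time algorithms, this lowers the coefficient of $d$ from $7/4$ to $1$. Second, we prove that the linear program formed by all marginal-gain inequalities, the Nemhauser–Wolsey relaxation, has integrality gap exactly $d+1$. This equals the gap for linear objectives, so submodularity causes no additional loss. The proof yields an algorithm that certifies a factor arbitrarily close to $1/(d+1)$, which no bound based on a single set can do.

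## 1 Introduction

Let $f\colon 2^V\to\mathbb R$ be a set function on $n$ elements, and write $f(v\mid S):=f(S\cup\{v\})-f(S)$ and $f(v):=f(\{v\})$. The function is *monotone* if all marginal gains are non-negative. It is *submodular* if $f(v\mid S)\ge f(v\mid T)$ whenever $S\subseteq T$ and $v\notin T$.

Such functions model coverage, influence and information. A selection often consumes several resources, such as money, time and inventory. We therefore consider

$$\max_{S\subseteq V} f(S)\quad\text{s.t.}\quad c_j(S):=\sum_{v\in S}c_j(v)\le 1\quad (j=1,\dots,d).\tag{1}$$

Here $f$ is monotone, submodular, not identically zero and given by a value oracle, with $f(\emptyset)=0$. All budgets are scaled to $1$. We assume $c_j(v)\in[0,1]$ and $c(v):=\sum_jc_j(v)>0$. The number $d$ is part of the input, and $\mathrm{OPT}$ denotes an optimal solution.

For $d=1$, Wolsey [18] proved a factor of $0.357$ for the better of a greedy solution and a single element. Tang et al. [17] raised this to $0.405$ by following the greedy heuristic past the elements it abandons. They also defined a data-dependent upper bound $\Lambda$ on $f(\mathrm{OPT})$ and proved that the algorithm attains $0.357\Lambda$. For general $d$, the fast algorithms we know of lose a factor of at least $2d+1$ [3] or $7d/4+1$ [12] in their guarantees. For linear objectives, in contrast, rounding a linear program loses only $d+1$ [8, 9].

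It is thus natural to ask what the two ideas of [17] give when there are several budgets. We show that continuing past abandoned elements is worth a factor approaching $2$, and that $\Lambda$ certifies this gain. Our main result then determines the limit of bounds of this kind: taken together, the marginal-gain inequalities overestimate the optimum by a factor of exactly $d+1$ in the worst case.

## 2 Modified Greedy Algorithm and Approximation Guarantees

We say that $v$ *fits* $S$ if $v\notin S$ and $S\cup\{v\}$ is feasible. The modified greedy algorithm extends to (1) by ranking elements according to their total cost $c(v)$.

> **Algorithm 1: MGreedy**
> 1. Set $S_{\rm g}\gets\emptyset$.
> 2. While some element fits $S_{\rm g}$, add a fitting element that maximizes $f(v\mid S_{\rm g})/c(v)$.
> 3. Return $S_{\rm m}$, the better of $S_{\rm g}$ and the most valuable singleton.

Let $S_i$ consist of the first $i$ elements added. Define

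$$L(S,x):=f(S)+\sum_{v\in V}x_vf(v\mid S),\qquad \mathcal P:=\Big\{x\in[0,1]^V:\sum_vc_j(v)x_v\le1\text{ for all }j\Big\}.$$

We call $S$ the *base set* of $L(S,\cdot)$. The two bounds we study are

$$\Lambda:=\min_i\max_{x\in\mathcal P}L(S_i,x),\qquad \Gamma:=\max_{x\in\mathcal P}\min_{S\subseteq V}L(S,x).$$

For $d=1$, $\Lambda$ is the bound of [17]. The quantity $\Gamma$ is the linear relaxation of the formulation of Nemhauser and Wolsey [15]. If $x$ is the indicator vector of $T$, then $f(T)\le L(S,x)$ for every $S$ [16]. Hence $f(\mathrm{OPT})\le\Gamma\le\Lambda$.

**Theorem 1.** *Every instance satisfies $\Lambda\le(d+2)f(S_{\rm m})$. For every $d\ge2$, the constant $d+2$ is the best possible.*

**Theorem 2.** *Every instance satisfies $\Gamma\le(d+1)f(\mathrm{OPT})$. For every $d$, the constant $d+1$ is the best possible.*

Sections 3 and 4 prove the two inequalities. The matching instances are in Section 6.1.

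## 3 Proof of Theorem 1

The idea is to divide the value collected by the greedy heuristic among the resources it has used. The share of resource $j$ then serves as a price that pays for every element abandoned because of $j$. The lemma below allows approximate greedy choices, for later use.

**Lemma 3.** *Let $S_i=\{u_1,\dots,u_i\}$, $0\le i\le k$, be feasible sets. Let $M\ge\max\{f(S_k),\max_vf(v)\}$, $\theta\ge1$, $w(v)\ge c(v)$ for all $v$, and $\rho_1\ge\dots\ge\rho_k\ge\rho_{k+1}:=M$. Suppose that*

* *$f(u_i\mid S_{i-1})\ge\rho_iw(u_i)$ for $i\le k$, and*
* *$f(v\mid S_{i-1})\le\theta\rho_iw(v)$ for $i\le k+1$ and every $v$ that fits $S_{i-1}$.*

*Then the prices $p_j:=\sum_{i\le k}\rho_ic_j(u_i)$ satisfy $\sum_jp_j\le M$, and*

$$f(v\mid S_k)\le\theta\Big(Mw(v)+\sum_jp_jc_j(v)\Big)\quad\text{for all }v\in V.\tag{2}$$

*Proof.* Scale so that $M=1$. The first assumption gives $\sum_jp_j=\sum_i\rho_ic(u_i)\le f(S_k)\le1$. Inequality (2) is immediate if $v\in S_k$ or $v$ fits $S_k$.

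Otherwise, there is an $i\le k$ such that $v$ fits $S_{i-1}$ but not $S_i$. Let $j$ be a budget violated by $S_i\cup\{v\}$. Put $\rho=\rho_i$, $s=c_j(S_i)$, $z=c_j(v)$ and $g=f(v\mid S_k)/\theta$. Then

$$s+z>1,\qquad \rho s\le p_j\le1,\qquad g\le\min\{1,\rho w(v)\}.$$

Since $w(v)\ge z$ and $\rho\ge1$, we have $g-w(v)\le\min\{1-z,\,1-1/\rho\}$.

If $z\ge1/\rho$, then $p_jz\ge s>1-z$. If $z<1/\rho$, then $1-1/\rho\le1-s<z<1/\rho$. Concavity of $z(1-z)$ on this interval gives $p_jz\ge\rho z(1-z)\ge1-1/\rho$. In both cases $g\le w(v)+p_jz$, which implies (2). ∎

*Proof of the inequality in Theorem 1.* The densities $f(u_i\mid S_{i-1})/c(u_i)$ of the greedy elements are non-increasing. Let $M=f(S_{\rm m})$, and let $\rho_1,\dots,\rho_k$ be those densities that are at least $M$. Lemma 3 applies with $\theta=1$ and $w=c$. For every $x\in\mathcal P$, it gives

$$L(S_k,x)\le f(S_k)+dM+\sum_jp_j\le(d+2)M.\qquad∎$$

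## 4 Proof of Theorem 2

Given $x$, we build a base set one element at a time. Selecting $u$ removes the elements that cannot be packed with $u$, and we pay for their full value. It also shrinks the budgets, so $x$ may overload the remaining instance. In return, the remaining optimum falls by at least $f(u)$. The main task is to find an element for which this gain covers both losses.

### 4.1 Notations and Definitions

For $x\in\mathbb R_{\ge0}^V$, define

$$B_j:=\sum_vx_vc_j(v),\qquad B:=\sum_jB_j,\qquad \pi(v):=x_vf(v),\qquad \pi(A):=\sum_{v\in A}\pi(v).$$

Let $\varphi(b):=\max\{b,2b-1\}$. This increasing function charges overload at twice the normal rate.

Elements $u$ and $v$ *conflict in $j$* if $c_j(u)+c_j(v)>1$, where $u=v$ is allowed. Let $N_j(u)$ be the set of elements that conflict with $u$ in $j$, and put

$$N(u):=\bigcup_jN_j(u),\qquad \gamma_j(u):=\sum_{v\notin N_j(u)}x_vc_j(v),\qquad y_j(u):=\pi(N_j(u))-B_j.$$

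We write $y^-:=\max\{-y,0\}$.

We call $x$ *critical* if $B_j\le1$ for all $j$, $\pi(V)>1+B$, and $c(v)<f(v)\le1$ for every $v$ in the support of $x$. In Lemmas 4–7, $x$ is critical and all elements belong to its support. For such an element, define

$$\eta_j(v):=\frac{c_j(v)\,(1-f(v))}{f(v)\,(1-c_j(v))}\in[0,1),\qquad t_j(v):=\frac{c_j(v)}{f(v)}=\eta_j(v)+(1-\eta_j(v))\,c_j(v).\tag{3}$$

Note that $\sum_v\pi(v)t_j(v)=B_j$.

We next round the costs to half-integers. For $z\in(0,\frac12)$, let $r_z(s)$ be $0$ if $s<z$, be $1$ if $s>1-z$, and be $\frac12$ otherwise. If $z$ is uniform on $(0,\frac12)$, then

$$\mathbb E\,r_z(s)=s\quad\text{for all }s\in[0,1].\tag{4}$$

For each $j$, choose $z_j$ to minimize

$$\Phi_j(z):=\sum_v\pi(v)(1-\eta_j(v))\,r_z(c_j(v)),$$

which takes finitely many values. We call $v$ *small*, *medium* or *large in $j$* according as $r_{z_j}(c_j(v))$ is $0$, $\frac12$ or $1$. Two facts follow from the definition.

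* An element that is small in $j$ conflicts in $j$ only with large elements.
* An element that is medium in $j$ conflicts in $j$ only with medium or large elements.

Finally, define the *rounded cost* and the *surplus* by

$$\tau_j(v):=\eta_j(v)+(1-\eta_j(v))\,r_{z_j}(c_j(v)),\qquad \sigma(v):=1-\sum_j\tau_j(v).$$

Thus $\tau_j(v)$ equals $\eta_j(v)$, $(1+\eta_j(v))/2$ or $1$ in the three cases.

### 4.2 Main Proof

We first record two consequences of the choice of $z_j$.

**Lemma 4.** *For every $j$, we have $\sum_v\pi(v)\tau_j(v)\le B_j$. If $u$ is not large in $j$, then $\pi(N_j(u))\le2(B_j-\gamma_j(u))$.*

*Proof.* The first claim follows from $\Phi_j(z_j)\le\mathbb E\,\Phi_j(z)$, together with (3) and (4).

For the second, note that $B_j-\gamma_j(u)=\sum_{v\in N_j(u)}\pi(v)t_j(v)$. Put $\delta(v):=\pi(v)(1-\eta_j(v))(c_j(v)-\frac12)$. By (3), $\pi(v)(t_j(v)-\frac12)\ge\delta(v)$. It therefore suffices to show that $\sum_{v\in N_j(u)}\delta(v)\ge0$. If $c_j(u)\le\frac12$, every term is non-negative.

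Suppose $c_j(u)>\frac12$, and let $H$ be the set of elements that are medium in $j$. Consider

$$\sum_{v\in H}\pi(v)(1-\eta_j(v))\big(r_z(c_j(v))-\tfrac12\big).$$

This sum is zero for $z\le z_j$, and it equals $\Phi_j(z)-\Phi_j(z_j)\ge0$ for $z>z_j$. Averaging over $z$ gives $\sum_{v\in H}\delta(v)\ge0$. The set $N_j(u)$ is obtained from $H$ by adding large elements and deleting some elements with $c_j(v)<\frac12$. Neither operation decreases the sum of $\delta$. ∎

The next lemma reduces the effect of selecting $u$ to the sign of

$$G(u):=\pi(N(u))-B+\sum_j\eta_j(u)\big(1+y_j(u)^-\big).$$

**Lemma 5.** *If $u$ is not large in any $j$, then*

$$\pi(N(u))+(1-f(u))\sum_j\varphi\Big(\frac{\gamma_j(u)}{1-c_j(u)}\Big)\le B+f(u)\,G(u).\tag{5}$$

*Proof.* Fix $j$ and write $s=c_j(u)$, $y=y_j(u)$ and $\gamma=\gamma_j(u)$. Every $v\in N_j(u)$ has $t_j(v)\ge c_j(v)>1-s$, so $(1-s)\pi(N_j(u))\le B_j-\gamma$. Hence

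$$(1-s)y+\gamma\le sB_j\le s.$$

Lemma 4 gives $y+2\gamma\le B_j\le1$, and hence

$$(1-s)y+2\gamma-(1-s)\le s(1-y).$$

Dividing both inequalities by $1-s$ yields $y+\varphi\big(\frac{\gamma}{1-s}\big)\le\frac{s}{1-s}(1+y^-)$. With $a=f(u)$, definition (3) turns this into

$$(1-a)\Big(y+\varphi\Big(\frac{\gamma}{1-s}\Big)\Big)\le a\,\eta_j(u)(1+y^-).$$

Sum over $j$, use $\pi(N(u))-B\le\sum_jy_j(u)$, and add $a(\pi(N(u))-B)$ to both sides. ∎

We look for the required element in $U:=\{v:\sigma(v)>0\}$. An element of $U$ is nowhere large, and is medium in at most one budget. Let $U_0$ contain the elements of $U$ that are small everywhere, and let $U_i$ contain those that are medium in $i$. Put

$$D_j:=\sum_{v\in U}\pi(v)\tau_j(v),\qquad D:=\sum_jD_j.$$

Lemma 4 and criticality give

$$0\le D_j\le1,\qquad \sum_{v\in U}\pi(v)\sigma(v)\ge\pi(V)-B>1.\tag{6}$$

**Lemma 6.** *We have*

$$G(u)\le\sum_j\tau_j(u)(1+D_j)-D\quad\text{for }u\in U_0,\tag{7}$$

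$$G(u)\le1-2\sigma(u)-D+\max\{D_i,\pi(U_i)\}\quad\text{for }u\in U_i,\ i\ge1.\tag{8}$$

*Proof.* We omit the argument $u$ from $y_j$ and $\eta_j$. Since $\pi(N(u))-B\le\sum_jy_j$,

$$G(u)\le\sum_j\big(y_j+\eta_j(1+y_j^-)\big).\tag{9}$$

Elements that are large in $j$ have $\tau_j=1$ and lie outside $U$. By Lemma 4, their total $\pi$-weight is at most $B_j-D_j$. So if $u$ is small in $j$, then $y_j\le-D_j$, and the $j$-th term of (9) is

$$\eta_j+(1-\eta_j)y_j\le\eta_j(1+D_j)-D_j.\tag{10}$$

This proves (7).

Now let $u\in U_i$, so that $1-2\sigma(u)=\eta_i+2\sum_{j\ne i}\eta_j$. If $y_i<0$, the $i$-th term of (9) is at most $\eta_i$. Together with (10), this gives $G(u)\le1-2\sigma(u)-D+D_i$.

If $y_i\ge0$, then $\sum_j\eta_j(1+y_j^-)\le1-2\sigma(u)$, because every $y_j\ge-1$. Moreover, by Lemma 4,

$$\pi(N(u))-B\le\sum_v\pi(v)\Big(\mathbf 1[v\in N(u)]-\sum_j\tau_j(v)\Big)\le\pi(U_i)-D.$$

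The last step holds because the terms with $v\notin U$ are non-positive and $N(u)\cap U\subseteq U_i$. This proves (8). ∎

**Lemma 7.** *Some $u\in U$ satisfies $G(u)\le0$.*

Lemma 7 is a numerical consequence of (6)–(8), and we prove it in Appendix A. We can now carry out the induction.

**Lemma 8.** *For every $x\in\mathbb R_{\ge0}^V$ and $M\ge0$, there is a feasible set $T$ with $f(T)>M$ or a feasible set $S$ with*

$$L(S,x)\le\Big(1+\sum_j\varphi(B_j)\Big)M.\tag{11}$$

*One of the two can be found with $O(n^2)$ value queries and polynomially many arithmetic operations.*

*Proof.* We use induction on $|V|$, allowing $f\equiv0$. If a singleton has value above $M$, it serves as $T$. Otherwise, if $V=\emptyset$ or $M=0$, take $S=\emptyset$. In the remaining case, scale so that $M=1$.

Assume first that $B_j\le1$ for all $j$, so the right side of (11) is $1+B$. If $f(v)\le c(v)$, then resetting $x_v$ to zero lowers the right side by $x_vc(v)$, and lowers the left side by at most that much. We may thus assume $f(v)>c(v)$ on the support of $x$.

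If $\pi(V)\le1+B$, take $S=\emptyset$. Otherwise $x$ is critical. By Lemmas 5 and 7, some $u$ in the support makes the left side of (5) at most $B$, and we can find one by trying all candidates. Apply the induction hypothesis to

$$V'=V\setminus(N(u)\cup\{u\}),\qquad f'(A)=f(A\cup\{u\})-f(u),\qquad c'_j=\frac{c_j}{1-c_j(u)},\qquad M'=1-f(u),$$

with $x$ restricted to $V'$. The new costs lie in $[0,1]$, and the new $j$-th load is at most $\gamma_j(u)/(1-c_j(u))$. Adding $u$ to a feasible set of the new instance gives a feasible set of the old one.

If the induction returns $T'$, take $T=T'\cup\{u\}$. If it returns $S'$, then submodularity gives

$$L(S'\cup\{u\},x)\le f(u)+\pi(N(u))+(1-f(u))\Big(1+\sum_j\varphi\Big(\frac{\gamma_j(u)}{1-c_j(u)}\Big)\Big)\le1+B.$$

Finally, suppose $\mu:=\max_jB_j>1$, and apply the case just proved to $x/\mu$. It returns either $T$ or a set $S$ with

$$L(S,x)\le\mu L(S,x/\mu)\le\mu+B\le1+\sum_j\varphi(B_j).$$

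Each level of the recursion uses $O(n)$ value queries. ∎

*Proof of the inequality in Theorem 2.* Apply Lemma 8 to any $x\in\mathcal P$ with $M=f(\mathrm{OPT})$. The set $T$ cannot exist, so some $S$ has $L(S,x)\le(d+1)f(\mathrm{OPT})$. ∎

### 4.3 Discussion

Theorem 2 extends to every relaxation whose objective is at most $\min_SL(S,x)$. Two examples are worth stating.

* For weighted coverage, the standard linear program maximizes $\sum_pw_p\min\{1,\sum_{v\text{ covers }p}x_v\}$ over $\mathcal P$. Bounding the minimum by $1$ when $S$ covers $p$, and by the sum otherwise, gives $L(S,x)$. So this program has integrality gap at most $d+1$.
* If a random set $R$ meets every budget in expectation, then $\mathbb Ef(R)\le L(S,x)$ for $x_v=\Pr[v\in R]$. So $\mathbb Ef(R)\le(d+1)f(\mathrm{OPT})$.

Both bounds are tight, by the last instance of Section 6.1.

## 5 Data-Dependent Upper Bound

The program defining $\Gamma$ has exponentially many constraints, but we do not need to solve it. For any base sets $A_1,\dots,A_K$, the value

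$$\bar\Lambda:=\max_{x\in\mathcal P}\frac1K\sum_{k=1}^KL(A_k,x)$$

is at least $\Gamma$. It is a linear program of the same form as those in $\Lambda$, with averaged marginal gains.

**Theorem 9.** *For $\varepsilon\in(0,1]$, one can find a feasible set $T$ and base sets such that*

$$f(\mathrm{OPT})\le\bar\Lambda\le(1+2\varepsilon)(d+1)f(T).$$

*The algorithm is deterministic. It uses $O(n^4/\varepsilon^2)$ value queries, $K=\lceil n^2/\varepsilon^2\rceil$ Euclidean projections onto $\mathcal P$, and polynomially many other arithmetic operations.*

*Proof.* We use online gradient ascent [20]. Let $W=\max_vf(v)$. Start with a best singleton as $T$, and with $x^1=0$.

In round $k$, apply Lemma 8 to $x^k$ with $M=(1+\varepsilon)f(T)$. Whenever it finds a better solution, update $T$ and repeat the call. Since $f(\mathrm{OPT})\le nW$, there are at most $\log_{1+\varepsilon}n$ updates in total. The round ends with a set $A_k$ such that

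$$L(A_k,x^k)\le(1+\varepsilon)(d+1)f(T),$$

and later updates of $T$ preserve this inequality. Let $g^k_v=f(v\mid A_k)$ and $h=1/(W\sqrt K)$, and let $x^{k+1}$ be the projection of $x^k+hg^k$ onto $\mathcal P$.

For every $x\in\mathcal P$,

$$2h\langle g^k,x-x^k\rangle\le\|x-x^k\|^2-\|x-x^{k+1}\|^2+h^2nW^2.$$

Summing gives $\sum_k\big(L(A_k,x)-L(A_k,x^k)\big)\le nW\sqrt K$. Therefore $\bar\Lambda\le(1+\varepsilon)(d+1)f(T)+\varepsilon W$, and the claim follows from $W\le f(T)$. ∎

## 6 Further Discussions

Below, $\mathbf e_j$ is the $j$-th unit cost vector, $\mathbf 1$ is the all-ones vector, and $\varepsilon>0$ tends to zero with $d$ fixed.

### 6.1 Tight Instances

Let $\omega=1-2d\varepsilon$, so that $\omega<1/(1+2d\varepsilon)$.

**Tightness of Theorem 1.** For $d\ge2$, consider the following coverage instance.

* An element $u$ of cost $\frac12\mathbf e_1+\varepsilon\mathbf 1$ covers a point $p$ of weight $\omega$ and another point of weight $1-\omega$.
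* Two elements of cost $\frac12\mathbf e_2$ cover only $p$.
* Each of $d+1$ *private* elements covers its own point of weight $\omega$. Their costs are $\frac12\mathbf e_1,\frac12\mathbf e_1,\mathbf e_2,\dots,\mathbf e_d$.

The greedy heuristic selects $u$ first, after which no private element fits. Thus $f(S_{\rm m})=1$.

For $i\ge1$, the indicator vector of the private elements gives $L(S_i,x)=1+(d+1)\omega$. For $i=0$, take the four elements of total cost $\frac12$ and the elements of costs $\mathbf e_3,\dots,\mathbf e_d$. This gives $L(S_0,x)=(d+2)\omega$. Hence $\Lambda\ge(d+2)\omega$.

The private elements form a feasible set, so $f(\mathrm{OPT})\ge(d+1)\omega$. The worst-case ratio of MGreedy to the optimum therefore lies between $1/(d+2)$ and $1/(d+1)$.

**Stopping at the first violation.** Let $f$ be modular. Take two elements of value $1$ and cost $(\frac12+\varepsilon)\mathbf e_1$. For every $j$, add two elements of value $\omega$ and cost $\frac12\mathbf e_j$. If the heuristic stops as soon as the densest remaining element does not fit, it obtains value $1$, as does the best singleton. The optimum is at least $2d\omega$.

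**Tightness of Theorem 2.** The standard example for linear objectives suffices. Let $f(S)=|S|$ on $d+1$ elements. One has cost $\varepsilon\mathbf 1$, and the others have costs $(1-\varepsilon)\mathbf e_j+\varepsilon\mathbf 1$ for $j=1,\dots,d$. Any two conflict, so $f(\mathrm{OPT})=1$. The vector with all entries $1/(1+d\varepsilon)$ lies in $\mathcal P$ and gives $\Gamma\ge(d+1)/(1+d\varepsilon)$.

### 6.2 Bounds from a Single Base Set

One might hope to reach $d+1$ by replacing the greedy prefixes in $\Lambda$ with a better base set. This is impossible, and Theorem 1 is nearly optimal among all such bounds.

**Theorem 10.** *Let $\lambda=\frac12\big(d+2+\sqrt{d^2+4d}\big)$, which exceeds $d+2-\frac1{d+1}$. There are coverage instances with $f(\mathrm{OPT})=1$ in which $\max_{x\in\mathcal P}L(S,x)\ge\lambda-O(\varepsilon)$ for every $S\subseteq V$.*

*Proof.* Let $z=1/\lambda<\frac12$. Then $\lambda+z=d+2$ and $1+d/(1-z)=\lambda$. Every element covers one point of unit weight, as follows.

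* There are $d+2$ elements of cost $z\mathbf 1$, all covering a point $p$.
* For each $j$, there are two elements of cost $(1-z)\mathbf e_j+\varepsilon\mathbf 1$. They all cover a point $q$.
* For each $j$, there are $d+2$ elements of cost $(1-\varepsilon)\mathbf e_j+\varepsilon\mathbf 1$, each covering its own point.

Elements covering different points conflict, so $f(\mathrm{OPT})=1$. Fix $S$, and assume $f(S)<d+2$, since otherwise we are done.

If $S$ misses $p$, the first group supports a fractional gain of $1/z=\lambda$. If $S$ covers $p$ but misses $q$, the second group gives $L(S,x)\ge1+d/(1-z+d\varepsilon)$. If $S$ covers both, then for each $j$ some element of the third group lies outside $S$. These elements give $L(S,x)\ge2+d/(1+d\varepsilon)$. ∎

### 6.3 A Nearly Linear-Time Variant

Lemma 3 also applies to the decreasing thresholds of Badanidiyuru and Vondrák [3].

**Theorem 11.** *For $\varepsilon\in(0,1]$, a factor of $1/\big((1+\varepsilon)(d+2+\varepsilon)\big)$ is achievable with $O\big(\frac n\varepsilon\log\frac{2n}\varepsilon\big)$ value queries and feasibility tests.*

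*Proof.* Let $W=\max_vf(v)$ and $w(v)=c(v)+\varepsilon/n$. Use the thresholds $\rho=W(1+\varepsilon)^m$ for $m=\lceil\log_{1+\varepsilon}(n/\varepsilon)\rceil,\dots,1,0$. For each threshold, scan $V$ and add to the current set $S$ every fitting element with $f(v\mid S)\ge\rho w(v)$. Return the better of $S$ and the best singleton, and let $M\in[W,nW]$ be its value.

Let $S_k$ consist of the elements added at thresholds at least $M$, and let $\rho_i$ be the threshold at which the $i$-th of them was added. During the scan at $\rho$, every fitting element has gain at most $(1+\varepsilon)\rho w(v)$. The last threshold that is at least $M$ is below $(1+\varepsilon)M$. Hence Lemma 3 applies with $\theta=1+\varepsilon$. Summing (2) over $\mathrm{OPT}$ gives

$$f(\mathrm{OPT})\le M+(1+\varepsilon)\big((d+\varepsilon)M+M\big).\qquad∎$$

## 7 Related Work

For one budget, Khuller et al. [10] studied MGreedy for coverage functions. After the factor $0.405$ of Tang et al. [17], Feldman et al. [7] proved $0.427$. Baliga et al. [4] recently determined the exact factor, approximately $0.42944$, and confirmed that the stopping variant has factor approximately $0.3578$.

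For constant $d$, Kulik et al. [11] achieve $1-1/\mathrm e-\varepsilon$, using an enumeration whose exponent grows with $d$. Our algorithmic results concern running times whose exponent is independent of $d$. In this regime, Azar and Gamzu [2] obtain $\Omega(1/d)$ by multiplicative updates. The algorithms of Badanidiyuru and Vondrák [3] and Li et al. [12] also handle an additional $p$-system, which we do not consider. Theorem 11 improves their factors for all $d\ge2$, even if the term $p$ is dropped. Comparing densities with a threshold proportional to the solution value is an idea from [3]. The new step in Lemma 3 is the pricing of abandoned elements.

| Method | Factor (up to $\varepsilon$) | Value queries (fixed $\varepsilon$) |
|---|---|---|
| Kulik et al. [11] | $1-1/\mathrm e$ | exponent grows with $d$ |
| Badanidiyuru and Vondrák [3] | $1/(2d+p+1)$ | $\tilde O(n)$ |
| Li et al. [12] | $1/(7d/4+p+1)$ | $\tilde O(n)$ |
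| Theorem 11 | $1/(d+2)$ | $O(n\log n)$ |
| Theorem 1 | $1/(d+2)$, certified by $\Lambda$ | $O(n^2)$ |
| Theorem 9 | $1/(d+1)$, certified by $\bar\Lambda$ | $O(n^4)$ |

Leskovec et al. [13] used the final greedy solution as a base set, and Tang et al. [17] minimized over all greedy prefixes. For one budget, Zhang et al. [19] couple several base sets through a common fractional vector. Calinescu et al. [5] showed that the Nemhauser–Wolsey relaxation has gap $\mathrm e/(\mathrm e-1)$ over matroids, where linear objectives have no gap. Chakrabarty and Cote [6] use distributions over base sets as certificates under cardinality and matroid constraints, and leave knapsack constraints for future work. For the coverage program with one budget, Amanatidis et al. [1] bound the gap by pipage rounding.

For linear objectives, the gap $d+1$ follows because a basic solution has at most $d$ fractional coordinates [8, 9]. That argument is unavailable for $\Gamma$. Our rounding $r_z$ is borrowed from the classical half-integrality of fractional vertex covers [14], applied to the conflict graph of each budget.

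## 8 Conclusion

Under $d\ge2$ budgets, MGreedy certifies exactly $1/(d+2)$ through the bound $\Lambda$, and no single base set does much better. Averaging base sets approaches $1/(d+1)$, which is the limit already for linear objectives. Two constants remain undetermined. The worst-case ratio of MGreedy to the true optimum lies in $[\frac1{d+2},\frac1{d+1}]$, and the worst-case gap of the best single base set lies in $[\lambda,d+2]$.

## Appendix A: Missing Proof

*Proof of Lemma 7.* Suppose that $G(u)>0$ for every $u\in U$. By (6), $U$ is non-empty and

$$\pi(U)=D+\sum_{v\in U}\pi(v)\sigma(v)>D+1.$$

Let $u^*$ maximize $\sigma$ on $U$, and put $\tau^*=1-\sigma(u^*)$. Then $D\ge\tau^*\pi(U)\ge\tau^*(1+D)$. If $u^*\in U_0$, then (7) gives $G(u^*)\le\tau^*(1+D)-D\le0$, a contradiction. So $u^*$ is medium in some budget, and

$$\sigma(v)\le\tfrac12\ \text{ for all }v\in U,\qquad D=\sum_{v\in U}\pi(v)(1-\sigma(v))\ge\sum_{v\in U}\pi(v)\sigma(v)>1.\tag{12}$$

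Call a budget $i$ *heavy* if $\pi(U_i)>D_i$.

**Case 1: at most one budget is heavy.** Renumber so that $2,\dots,d$ are not heavy. Put $\ell_j:=\max\{0,1-D+D_j\}\le1$. We bound the surplus in each class.

* For $u\in U_0$, use (7), $D>1$ and $\sum_j\tau_j(u)\le1$ to get $\sigma(u)<\sum_j\tau_j(u)D_j-(D-1)\le\sum_j\ell_j\tau_j(u)$.
* For $u\in U_i$ with $i\ge2$, inequality (8) gives $\sigma(u)<\ell_i/2\le\ell_i\tau_i(u)$.
* For $u\in U_1$, we have $\sigma(u)\le\frac12\le\tau_1(u)$.

Thus $\sigma(u)\le\tau_1(u)+\sum_{j\ge2}\ell_j\tau_j(u)$ throughout $U$. Since all $D_i$ lie in $[0,1]$, we also have $\ell_j\le\prod_{i\ne j}(1-D_i)$. Summing with weights $\pi$ and using (6),

$$1<D_1+\sum_{j\ge2}D_j\prod_{i\ne j}(1-D_i).$$

Consider independent events with probabilities $D_1,\dots,D_d$. The right side is the probability that either the first event occurs, or it fails and exactly one other occurs. It is therefore at most $1$, a contradiction.

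**Case 2: two budgets, say $1$ and $2$, are heavy.** Both $U_1$ and $U_2$ are non-empty. For $i=1,2$, put

$$q_i:=2\max_{v\in U_i}\sigma(v)\in(0,1],\qquad P_i:=\sum_{v\in U_i}\pi(v)\sigma(v)\le\frac{q_i\,\pi(U_i)}2.$$

Let $P=P_1+P_2$, and let $Q\ge0$ be the sum of $\pi(v)\sigma(v)$ over $U\setminus(U_1\cup U_2)$. By (6), $P+Q>1$, so

$$1+P-Q\le\nu:=\min\{1+P,\,2P\}.$$

By (12), $D\ge\pi(U_1)+\pi(U_2)-P+Q$. Apply (8) to an element of maximum surplus in $U_1$:

$$q_1<1-D+\pi(U_1)\le\nu-\pi(U_2)\le\nu-\frac{2P_2}{q_2}.$$

Hence $q_1q_2+2P_2<\nu q_2$. By symmetry, $q_1q_2+2P_1<\nu q_1$. Adding the two gives

$$2q_1q_2+2P-\nu(q_1+q_2)<0.$$

With $P$ and $\nu$ fixed, the left side is affine in each of $q_1$ and $q_2$. At the corners of $[0,1]^2$ it takes the values $2P$, $2P-\nu$ and $2(1+P-\nu)$, all non-negative. So it is non-negative on the whole square, a contradiction. ∎
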